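# A SHORT CONVERGENCE PROOF FOR THE INTERIOR TRUST REGION METHODS OF COLEMAN AND LI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main convergence theorem for the two interior trust region methods of Coleman and Li for minimization subject to bounds. The hypotheses are the original ones: a compact level set, exact continuous Hessians, sufficient decrease of the model, and nondegeneracy where the original theorem requires it. One inequality, obtained by shrinking one coordinate of the trust region solution, controls the truncation of the step at the boundary. One contradiction argument then yields both first-order and second-order convergence. No multiplier for the subproblem is used and no series of radii is summed. A tie in the definition of the scaling at boundary points must be broken as the original proof tacitly assumes. At a limit point with nonsingular scaled Hessian, we also recover the quadratic rate when truncated Newton steps are taken and the Hessian is locally Lipschitz.

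**Key words.** trust region method, affine scaling, bound constraints, second-order convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad l\le x\le u, \tag{1.1}$$

where $f$ is smooth, $l<u$, and any of the bounds may be infinite. Let $\mathcal F$ be the feasible box.

Coleman and Li [3] introduced two methods for (1.1) that minimize a quadratic model over an ellipsoid and then shorten the step to keep it strictly feasible. Their main result [3, Theorem 3.10] has four parts. The scaled gradient tends to zero. If all limit points are nondegenerate, one of them satisfies the second-order necessary conditions. So does any isolated nondegenerate limit point. Finally, a limit point with nonsingular scaled Hessian attracts the whole sequence, and the steps are eventually all accepted. We prove all four parts for both methods in Theorem 3.8, under hypotheses listed in §2.

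The proof in [3] adapts the unconstrained theory of Moré [10] and Moré and Sorensen [11]. It starts from the multiplier characterization of the subproblem solution and estimates the stepsize to the boundary along that solution four times, in different regimes. It sums the radii to get a lim inf result, upgrades this to a limit by a subsequence argument, and later sums the squared radii.

The approach has been varied and extended in several directions, e.g., [4, 7, 16]; see also [5]. Local convergence without strict complementarity is obtained in [8, 9] by changing the scaling. The unconstrained analyses in [6, 14] rely on special update rules or on a lower bound for the radius. No such bound is available here, since a rejected step may be followed by an arbitrarily small radius. The recent affine scaling analysis in [12] assumes that the iterates stay away from the boundary. We know of no shorter proof of the theorem of [3] than the original one.

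Our simplification has two sources. First, near a nondegenerate stationary point a solution $p$ of the subproblem, however long, satisfies

$$x+tp\in\mathcal F,\qquad \psi(tp)\le t^2\psi(p),\qquad t=\frac1{1+\kappa\|p\|}, \tag{1.2}$$

where $\psi$ is the model and $\kappa$ is a constant. For short $p$ the same holds near any nondegenerate point. This replaces all four stepsize estimates and the multiplier. Second, a single lemma shows that the model decrease cannot stay comparable to the radius near a limit point, or to its square near an isolated set of limit points. The first three parts of the theorem follow from it at once.

Several ingredients are not new. Lemma 3.1 is Powell's estimate [13] in the form given in [3], and the ratio estimate in Lemma 3.3 is standard. Lemma 3.4 combines two classical ideas: bounding the distance traveled by the decrease in $f$, which goes back to Thomas [15], and the argument for isolated limit points in [11, Lemma 4.10]. It is a relative of the capture theorem in [1]. The step bound (3.9) appears in [3], and the Newton error computation in Theorem 3.9 is of the kind used in [2, 8]. Everything we use is proved below.

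The methods are stated in §2 and analyzed in §3. Two examples in §4 explain the two places where the statements in [3] need to be made precise.

Throughout, $\|\cdot\|$ is the 2-norm, $g=\nabla f$, and $H=\nabla^2f$. A subscript $k$ or $*$ indicates evaluation at $x_k$ or $x_*$, and a subscript $i$ indicates a component. Neighborhoods are relative to $\mathcal F$.

## 2. The trust region methods.

For $x\in\mathcal F$, let $b_i(x)$ be the bound toward which $-g_i$ points:

$$b_i=u_i\ \text{ if } g_i<0,\qquad b_i=l_i\ \text{ if } g_i>0 .$$

If $g_i=0$ we take $b_i=l_i$, except that $b_i=u_i$ when $x_i=u_i$. Put

$$(w_i,e_i)=\begin{cases}(|x_i-b_i|,\ |g_i|)&\text{if } b_i \text{ is finite},\\ (1,\ 0)&\text{otherwise},\end{cases}$$

and $W=\operatorname{diag}(w)$, $E=\operatorname{diag}(e)$. The scaled gradient and scaled Hessian are

$$\hat g=W^{1/2}g,\qquad \hat M=W^{1/2}HW^{1/2}+E.$$

In the notation of [3], $w=|v|$ and $E=\operatorname{diag}(g)J^v$. The exception in the definition of $b_i$ matters only at degenerate boundary points, so it has no effect on the iterates. It is not written in [3], but it is used there, and the last part of the theorem is false without it (Example 4.1).

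DEFINITION 2.1. *A point $x\in\mathcal F$ is* stationary *if $\hat g(x)=0$. It is* nondegenerate *if $g_i(x)\ne0$ whenever $x_i$ equals one of its bounds.*

Stationarity means that $g_i=0$ or $x_i=b_i$ for each $i$, which is the usual first-order condition. The function $\hat g$ is continuous, because $b_i$ is locally constant where $g_i\neq0$ and $w_i$ is locally bounded everywhere.

At a strictly feasible iterate $x_k$, with radius $\Delta_k>0$ and a symmetric matrix $B_k$, set $D_k=W_k^{-1/2}$, $C_k=W_k^{-1}E_k$, and

$$\psi_k(s)=g_k^Ts+\tfrac12s^T(B_k+C_k)s .$$

In the variable $D_ks$ this model has gradient $\hat g_k$ and Hessian $W_k^{1/2}B_kW_k^{1/2}+E_k$. We write $\hat M_k$ for the latter; it equals $\hat M(x_k)$ when $B_k=H_k$. Let $p_k$ be a global solution of

$$\min\{\psi_k(s):\|D_ks\|\le\Delta_k\}. \tag{2.1}$$

For a direction $d$, define

$$\psi_k^*[d]=\min\{\psi_k(\tau d):\ \tau\ge0,\ \|\tau D_kd\|\le\Delta_k,\ x_k+\tau d\in\mathcal F\},$$

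and let $\tau_k^*$ attain the minimum. The *truncated step* is $\alpha_k^*[d]=\theta_k\tau_k^*d$. Here $\theta_k\in[\theta_l,1]$, with $\theta_l>0$ fixed and $1-\theta_k=O(\|d\|)$, is chosen so that the new point is strictly feasible; $\theta_k=1$ if no step-back is needed.

A trial step $s_k$ is judged by the ratios

$$\rho_k^f=\frac{f(x_k+s_k)-f(x_k)+\frac12s_k^TC_ks_k}{\psi_k(s_k)},\qquad \rho_k^c=\frac{\psi_k(s_k)}{\psi_k^*[-W_kg_k]} .$$

We consider infinite runs, so $\psi_k(s_k)\neq0$, and we read $\rho_k^c=+\infty$ if its denominator vanishes. Fix $0<\mu<\eta<1$, $0<\gamma_1<1<\gamma_2$, and $\beta>0$. We call $k$ a *Cauchy iteration* if

$$\psi_k(s_k)<\beta\,\psi_k^*[-W_kg_k]. \tag{2.2}$$

In both methods, $x_{k+1}=x_k+s_k$ if the iteration is successful, and $x_{k+1}=x_k$ otherwise.

### 2.1. The double-trust region method.

> **Algorithm 1.** Let $\beta<\eta$ and $\beta_0=1$. Take $s_k=\alpha_k^*[p_k]$. The iteration is *successful* if $\rho_k^f>\mu$ and $\rho_k^c>\beta$. It is *very successful* if $\rho_k^f\ge\eta$ and $\rho_k^c\ge\eta$.

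### 2.2. The practical method.

> **Algorithm 2.** Let $\beta_0>0$. Take any $s_k$ that satisfies (2.2) and $\|D_ks_k\|\le\beta_0\Delta_k$ and makes $x_k+s_k$ strictly feasible. The iteration is *successful* if $\rho_k^f>\mu$. It is *very successful* if $\rho_k^f\ge\eta$.

In either method, every successful iteration is a Cauchy iteration. The radius may be updated in any way such that, for some constant $\Delta_l>0$,

- **(R.1)** $\Delta_{k+1}\le\gamma_2\Delta_k$ always, and $\Delta_{k+1}\le\gamma_1\Delta_k$ if iteration $k$ is unsuccessful;
- **(R.2)** $\Delta_{k+1}\ge\min\{\Delta_k,\Delta_l\}$ if iteration $k$ is very successful.

The rules in [3, Figures 2.1 and 2.2] have these properties, with $\Delta_l=\gamma_1\Lambda_l$ in the notation used there. Our assumptions are as follows.

- **(A.1)** $f$ is continuously differentiable on $\mathcal F$, $x_0$ is strictly feasible, $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact, and $\{B_k\}$ is bounded.
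- **(A.2)** For Algorithm 1 only: every limit point of $\{x_k\}$ is nondegenerate.
- **(A.3)** $f$ is twice continuously differentiable on $\mathcal F$ and $B_k=H_k$. For Algorithm 2, there is also a constant $\beta_2>0$ such that, for all $k$,

$$\psi_k(s_k)\le\beta_2\,\psi_k^*[p_k]. \tag{2.3}$$

These are implied by the hypotheses of [3, Theorem 3.10], where for Algorithm 1 every feasible point is assumed nondegenerate. Assumption (A.3) is needed only for the second-order results.

## 3. Convergence properties.

Assumptions (A.1) and (A.2) are in force throughout this section, and every statement applies to both algorithms. We write $\pi_k=-\psi_k(s_k)$ for the predicted decrease.

We begin with some direct consequences of the definitions. If $g_k^Ts\le0$ and $0\le t\le1$, then

$$\psi_k(ts)=t^2\psi_k(s)+t(1-t)g_k^Ts\le t^2\psi_k(s). \tag{3.1}$$

Since $\psi_k(p_k)\le\psi_k(-p_k)$, we have $g_k^Tp_k\le0$, so (3.1) applies to nonnegative multiples of $p_k$. In particular, Algorithm 1 satisfies

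$$\psi_k(s_k)\le\theta_k^2\,\psi_k^*[p_k], \tag{3.2}$$

which gives (2.3) with $\beta_2=\theta_l^2$. Thus $\pi_k>0$ in both methods. As $C_k$ is positive semidefinite,

$$f_k-f_{k+1}\ge\mu\pi_k\quad\text{at every successful iteration.} \tag{3.3}$$

Hence the iterates stay in $\mathcal L$, the sequence $\{f_k\}$ is nonincreasing and convergent, and the set $\Omega$ of limit points of $\{x_k\}$ is nonempty and compact. Fix $\chi\ge1$ that bounds $\|g_k\|$, $\|B_k\|$, $\|W_k^{1/2}\|$, and $\|\hat M_k\|$ for all $k$. Then

$$\|s_k\|\le\chi\beta_0\Delta_k,\qquad \|p_k\|\le\chi\Delta_k. \tag{3.4}$$

The first two lemmas estimate the model along the scaled gradient and along $p_k$.

LEMMA 3.1. *At every Cauchy iteration, $\pi_k\ge\frac12\beta\|\hat g_k\|\min\{\Delta_k,\|\hat g_k\|/\chi\}$.*

*Proof.* We may assume $\hat g_k\neq0$. Let $d=-W_kg_k$ and $\tau=\min\{\Delta_k/\|\hat g_k\|,1/\chi\}$. Then $\|\tau D_kd\|\le\Delta_k$. Each nonzero $\tau d_i$ points toward $b_i$ and has magnitude at most $w_i$, so $x_k+\tau d\in\mathcal F$. Finally,

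$$\psi_k(\tau d)=-\tau\|\hat g_k\|^2+\tfrac12\tau^2\hat g_k^T\hat M_k\hat g_k\le-\tfrac12\tau\|\hat g_k\|^2 .$$

Now apply (2.2). □

LEMMA 3.2. *Let $x_*\in\mathcal F$ be nondegenerate. There are $\kappa>0$ and a neighborhood $U$ of $x_*$ with the following property. Suppose $x_k\in U$, and suppose that $x_*$ is stationary or $\kappa\|p_k\|<1$. Then, with $t_k=1/(1+\kappa\|p_k\|)$,*

$$x_k+t_kp_k\in\mathcal F\qquad\text{and}\qquad\psi_k^*[p_k]\le t_k^2\,\psi_k(p_k).$$

*Proof.* Choose $\epsilon>0$ and $U$ so that the following hold for $x\in U$.

- If $l_i<x_{*i}<u_i$, then $x_i$ is at distance at least $\epsilon$ from both bounds.
- If $x_{*i}$ is a bound, then it is the bound nearer to $x_i$, and moreover $|g_i(x)|\ge\epsilon$ and $b_i(x)=b_i(x_*)$.

Set $\kappa=\chi/\epsilon$ and drop the subscript $k$. We check feasibility one coordinate at a time. For an index of the first kind, $t|p_i|<1/\kappa\le\epsilon$, which suffices.

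Let $i$ be of the second kind, with $p_i\ne0$. Shrinking the single coordinate $p_i$ toward zero keeps $p$ in the ellipsoid, so it cannot decrease $\psi$. Therefore

$$p_i\Big(g_i+(Bp)_i+\frac{e_i}{w_i}p_i\Big)\le0 .$$

Divide by $|g_ip_i|$ and use $|(Bp)_i|\le\chi\|p\|\le\kappa\|p\||g_i|$ to get

$$\operatorname{sgn}(g_ip_i)+\frac{e_i}{|g_i|}\,\frac{|p_i|}{w_i}\le\kappa\|p\| . \tag{3.5}$$

If $b_i$ is finite, then $e_i=|g_i|$, and (3.5) gives $t|p_i|\le w_i=|x_i-b_i|$. If $x_*$ is stationary, then $b_i=x_{*i}$ is the nearer bound, so $x_i+tp_i\in[l_i,u_i]$ whatever the sign of $p_i$. If instead $\kappa\|p\|<1$, then (3.5) forces $g_ip_i<0$. Thus $p_i$ points toward $b_i$, finite or not, and again $x_i+tp_i\in[l_i,u_i]$.

Hence $x+tp\in\mathcal F$, and $\psi^*[p]\le\psi(tp)\le t^2\psi(p)$ by (3.1). □

In the next three lemmas, $q=1$ corresponds to the first-order theory and $q=2$ to the second-order theory. When $q=2$ we assume (A.3).

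LEMMA 3.3. *Suppose that $s_k\to0$, that $p_k\to0$, and that for some $c>0$ we have $\pi_k\ge c\|s_k\|^q$ at all sufficiently late Cauchy iterations. Then all sufficiently late iterations are very successful, and $\inf_k\Delta_k>0$.*

*Proof.* Consider Algorithm 1 first. Along any convergent subsequence of $\{x_k\}$, Lemma 3.2 eventually applies, by (A.2) and $p_k\to0$. Together with (3.2) it gives

$$\psi_k(s_k)\le\theta_k^2t_k^2\,\psi_k(p_k)\le\theta_k^2t_k^2\,\psi_k^*[-W_kg_k],$$

so $\rho_k^c\ge\theta_k^2t_k^2\to1$. By compactness, $\rho_k^c\ge\eta>\beta$ for all large $k$.

Thus in both algorithms all late iterations are Cauchy iterations. For these,

$$|\rho_k^f-1|=\frac{|f(x_k+s_k)-f_k-g_k^Ts_k-\frac12s_k^TB_ks_k|}{\pi_k}\le\frac{o(\|s_k\|^q)}{c\|s_k\|^q}\to0,$$

by Taylor's theorem and the uniform continuity of $g$ (for $q=1$) or $H$ (for $q=2$) on compact subsets of $\mathcal F$. So the late iterations are very successful, and (R.2) bounds the radii away from zero. □

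Call a nonempty set $K\subset\Omega$ *isolated* if some $r>0$ satisfies $\operatorname{dist}(y,K)\ge r$ for all $y\in\Omega\setminus K$. The set $\Omega$ is isolated, and so is $\{x_*\}$ for an isolated limit point $x_*$.

LEMMA 3.4. *Let $K\subset\Omega$ be nonempty, and isolated if $q=2$. Suppose there are $c,r>0$ such that $\pi_k\ge c\min\{\|s_k\|,1\}^q$ at every successful iteration with $\operatorname{dist}(x_k,K)<r$. Then $\operatorname{dist}(x_k,K)\to0$.*

*Proof.* Decrease $r$ so that $r\le1$ and, if $q=2$, so that $r$ serves in the definition of an isolated set. Put $\phi_k=\min\{\operatorname{dist}(x_k,K),r\}$. Then $\liminf\phi_k=0$, because $K$ contains a limit point. The value $\phi_k$ can increase only at a successful iteration with $\operatorname{dist}(x_k,K)<r$, and then by at most $\min\{\|s_k\|,1\}$. By (3.3), for every $k$,

$$\phi_{k+1}-\phi_k\le\Big(\frac{f_k-f_{k+1}}{\mu c}\Big)^{1/q}. \tag{3.6}$$

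If $q=1$, this says that the bounded sequence $\phi_k+f_k/(\mu c)$ is nonincreasing. Hence $\phi_k$ converges, necessarily to $0$.

If $q=2$, then $\phi_k$ can accumulate only at $0$ and $r$, and the right side of (3.6) tends to zero. For large $k$, therefore, $\phi_k<r/3$ implies $\phi_{k+1}<2r/3$, which in turn implies $\phi_{k+1}<r/3$. So $\phi_k\to0$. □

LEMMA 3.5. *Let $K\subset\Omega$ be nonempty, and isolated if $q=2$. There are no constants $c,r>0$ such that*

$$\pi_k\ge c\min\{\Delta_k,1\}^q \tag{3.7}$$

*at every Cauchy iteration with $\operatorname{dist}(x_k,K)<r$.*

*Proof.* Suppose there are. By (3.4), Lemma 3.4 applies with a smaller $c$. So $\operatorname{dist}(x_k,K)\to0$, and (3.7) holds at all late Cauchy iterations.

We claim that $\Delta_k\to0$. If there are finitely many successful iterations, this follows from (R.1). Otherwise, (3.3) and (3.7) show that $\Delta_j\to0$ along the successful iterations $j$. By (R.1), $\Delta_k\le\gamma_2\Delta_j$ when $j$ is the last successful iteration before $k$, and the claim follows.

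Now (3.4) and (3.7) give the hypotheses of Lemma 3.3. Thus $\inf_k\Delta_k>0$, a contradiction. □

First-order convergence, which is [3, Theorem 3.5], is now immediate.

THEOREM 3.6. *Under* (A.1) *and* (A.2), *every limit point is stationary and $\hat g_k\to0$.*

*Proof.* If $x_*\in\Omega$ and $\hat g_*\ne0$, then $\|\hat g\|$ is bounded away from zero near $x_*$. Lemma 3.1 then gives (3.7) with $q=1$ and $K=\{x_*\}$, contrary to Lemma 3.5. So the continuous function $\hat g$ vanishes on $\Omega$, and $\hat g_k\to0$ by compactness. □

We turn to second-order conditions. At a stationary point $x_*$, let $\mathcal A$ be the set of indices at which $x_*$ is on a bound, and let $\mathcal I$ be its complement. For $i\in\mathcal A$ we have $w_{*i}=0$ and $e_{*i}=|g_{*i}|$. For $i\in\mathcal I$ we have $w_{*i}>0$ and $e_{*i}=0$. Thus

$$\hat M_*=\begin{pmatrix}(W_*^{1/2}H_*W_*^{1/2})_{\mathcal I\mathcal I}&0\\0&\operatorname{diag}(|g_{*i}|)_{i\in\mathcal A}\end{pmatrix}. \tag{3.8}$$

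In particular, $\hat M_*$ is positive semidefinite exactly when $(H_*)_{\mathcal I\mathcal I}$ is. It is nonsingular exactly when $x_*$ is nondegenerate and $(H_*)_{\mathcal I\mathcal I}$ is nonsingular. Although $\hat M$ may be discontinuous at $x_*$, the following lemma is enough for our purposes.

LEMMA 3.7. *Assume* (A.3), *and let $x_*$ be stationary and nondegenerate.*

(a) *If $\lambda_{\min}(\hat M_*)\neq0$, then near $x_*$ the function $\lambda_{\min}(\hat M(x))$ has the sign of $\lambda_{\min}(\hat M_*)$ and is bounded away from zero.*

(b) *If $\hat M_*$ is nonsingular, then $WH+E$ has a bounded inverse near $x_*$.*

*Proof.* Let $T(x)$ be diagonal, with entries $(w_i(x)/w_{*i})^{1/2}$ for $i\in\mathcal I$ and $1$ for $i\in\mathcal A$. Both $T$ and $T^{-1}$ are bounded near $x_*$. As $x\to x_*$, we have $E\to E_*$, and $w_i\to0$ for $i\in\mathcal A$. Hence

$$\hat M(x)=T\hat M_*T+o(1),\qquad WH+E=T^2(W_*H_*+E_*)+o(1).$$

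The first relation gives (a), by comparing Rayleigh quotients. The second gives (b), since $W_*H_*+E_*$ is block triangular with nonsingular diagonal blocks $(W_*H_*)_{\mathcal I\mathcal I}$ and $\operatorname{diag}(|g_{*i}|)_{i\in\mathcal A}$. □

We can now prove the main theorem, [3, Theorem 3.10].

THEOREM 3.8. *Let $\{x_k\}$ be generated by Algorithm 1 or Algorithm 2, and assume* (A.1)–(A.3). *Then*

(i) *$\hat g_k\to0$;*

(ii) *if all limit points are nondegenerate, $\hat M_*$ is positive semidefinite at some limit point $x_*$;*

(iii) *$\hat M_*$ is positive semidefinite at every isolated nondegenerate limit point $x_*$;*

(iv) *if $x_*$ is a limit point and $\hat M_*$ is nonsingular, then $\hat M_*$ is positive definite, $x_k\to x_*$, all sufficiently late iterations are successful, and $\inf_k\Delta_k>0$.*

*Proof.* Part (i) is Theorem 3.6.

(ii) and (iii). Take $K=\Omega$ for (ii) and $K=\{x_*\}$ for (iii). In either case $K$ is compact and isolated, and its points are stationary and nondegenerate. Suppose that $\hat M(y)$ has a negative eigenvalue for every $y\in K$.

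Fix $y\in K$. By Lemma 3.7(a), there is $\sigma>0$ such that, for $x_k$ near $y$, some unit vector $z$ satisfies $z^T\hat M_kz\le-\sigma$. Choose its sign so that $\hat g_k^Tz\le0$. Then

$$\psi_k(p_k)\le\psi_k(\Delta_kD_k^{-1}z)\le-\tfrac12\sigma\Delta_k^2.$$

By (2.3), Lemma 3.2, and (3.4), for $x_k$ near $y$,

$$\pi_k\ge\frac{\beta_2\sigma}{2}\Big(\frac{\Delta_k}{1+\kappa\chi\Delta_k}\Big)^2\ge\frac{\beta_2\sigma}{2(1+\kappa\chi)^2}\min\{\Delta_k,1\}^2 .$$

Finitely many of these neighborhoods cover $K$. So (3.7) holds near $K$ with $q=2$, contrary to Lemma 3.5.

(iv). By (3.8), $x_*$ is nondegenerate and $(H_*)_{\mathcal I\mathcal I}$ is nonsingular. A stationary point $y$ close to $x_*$ has $y_i=b_i(y)=x_{*i}$ for $i\in\mathcal A$, and $g_i(y)=0$ for $i\in\mathcal I$. Therefore

$$0=(H_*)_{\mathcal I\mathcal I}(y-x_*)_{\mathcal I}+o(\|y-x_*\|),$$

which forces $y=x_*$. So $x_*$ is an isolated limit point, and $\hat M_*$ is positive definite by (iii).

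By Lemma 3.7(a), $\lambda_{\min}(\hat M_k)\ge\sigma>0$ for $x_k$ near $x_*$. For such $k$ we have $\psi_k(s)\ge-\|\hat g_k\|\|D_ks\|+\frac12\sigma\|D_ks\|^2$, so

$$\psi_k(s)\le0\quad\Longrightarrow\quad\|s\|/\chi\le\|D_ks\|\le2\|\hat g_k\|/\sigma. \tag{3.9}$$

By (3.4) and (3.9), both $\Delta_k$ and $\|\hat g_k\|$ are at least a fixed positive multiple of $\|s_k\|$. Lemma 3.1 thus gives $\pi_k\ge c\|s_k\|^2$ at all Cauchy iterations with $x_k$ near $x_*$. By Lemma 3.4, $x_k\to x_*$. Then (3.9) and (i) show that $s_k\to0$ and $p_k\to0$, and Lemma 3.3 yields the remaining assertions. □

Lemma 3.2 also gives the local rate [3, Theorem 3.11], without the results from [2] that are invoked in [3]. Let $s_k^N=-D_k^{-1}\hat M_k^{-1}\hat g_k$ be the Newton step, when it exists.

THEOREM 3.9. *In the setting of Theorem* 3.8(iv), *let $\beta<1$. For Algorithm 2, suppose that $s_k=\alpha_k^*[s_k^N]$ whenever $\|D_ks_k^N\|<\Delta_k$ and this step meets the requirements in the statement of the algorithm. Then $x_k\to x_*$ superlinearly. The convergence is quadratic if $\|H(x)-H_*\|=O(\|x-x_*\|)$.*

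*Proof.* For large $k$, $\lambda_{\min}(\hat M_k)\ge\sigma$. Since $\hat g_k\to0$ and $\inf_k\Delta_k>0$, we get $D_ks_k^N\to0$ and eventually $p_k=s_k^N$. The function $\psi_k(\tau p_k)$ is then strictly convex in $\tau$ with its minimum at $\tau=1$, so Lemma 3.2 gives $t_k\le\tau_k^*\le1$. Hence $\alpha_k^*[p_k]=a_kp_k$ with $0\le1-a_k=O(\|p_k\|)$. By (3.1), for large $k$,

$$\psi_k(a_kp_k)\le a_k^2\psi_k(p_k)<\beta\psi_k(p_k)\le\beta\psi_k^*[-W_kg_k].$$

Also $\|a_kD_kp_k\|\le\beta_0\Delta_k$ for large $k$. So both algorithms eventually take this step, and it is accepted.

Drop the subscript $k$ and put $h=x-x_*$. The Newton equation reads $(WH+E)p=-Wg$, so

$$(WH+E)(h+p)=W\big(Hh-(g-g_*)\big)+(Eh-Wg_*).$$

The first term on the right is $o(\|h\|)$, and it is $O(\|h\|^2)$ under the additional condition on $H$. Consider component $i$ of the second term.

- For $i\in\mathcal I$ it equals $e_ih_i$, and $e_i\le|g_i|=|g_i-g_{*i}|$.
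- For $i\in\mathcal A$ we have $w_i=|h_i|$, and $h_i$ has the sign of $g_i$. So the component equals $|h_i|(g_i-g_{*i})$.

The second term is therefore $O(\|h\|^2)$. By Lemma 3.7(b), $h+p$ is $o(\|h\|)$, or $O(\|h\|^2)$ under the additional condition. In particular $p=O(\|h\|)$, and

$$x_{k+1}-x_*=(h+p)-(1-a)p=(h+p)+O(\|h\|^2).\qquad\square$$

## 4. Two examples.

Our statements differ from the printed ones in two details, and neither can be dropped.

*Example* 4.1 (the tie at an upper bound). Definition 2.1 of [3] selects the lower bound whenever $g_i=0$, even if $x_i=u_i$. Let

$$f(x)=\tfrac12(x_1^2+x_2^2)+2x_1x_2,\qquad\mathcal F=[-1,0]^2.$$

At every feasible $x\neq0$ both components of $g$ are negative, so the origin is the only stationary point. By Theorem 3.6, Algorithm 2 converges to it. The printed definition gives $w_*=(1,1)$ and $\hat M_*=H$, with eigenvalues $3$ and $-1$, so part (iv) would fail.

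The proof in [3] takes nonsingularity of $\hat M_*$ to imply nondegeneracy when it passes from (iii) to (iv). Our definition of $b_i$ makes that implication true. It agrees with the printed definition at all nondegenerate points, including all interior points.

*Example* 4.2 (smoothness and the rate). The statement of [3, Theorem 3.11] lists only continuity of the Hessian. Take $f(x)=\frac12x^2+|x|^{5/2}$ on $\mathbb R$, with no bounds, $\Delta_0=1$, and a small $x_0>0$. The iterates are then Newton iterates, and $x_{k+1}=(\frac54+o(1))x_k^{3/2}$. The rate is superlinear but not quadratic, so the quadratic rate requires a condition such as the one in Theorem 3.9. No such condition enters Theorem 3.8.

## 5. Conclusions.

We have reproved the first-order and second-order convergence theorem of Coleman and Li for both of their methods, under the original hypotheses and with the scaling made unambiguous at degenerate boundary points. The truncation of the trust region solution is controlled entirely by (1.2). That inequality uses only that $p_k$ cannot be improved by reversing its sign or by shrinking one coordinate. The radius enters only through (R.1) and (R.2), so the proof covers every update rule with these two properties.
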